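# On the Power of Smooth Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1994, Gavaldà showed that a class can be identified with polynomially many Equivalence queries if it can hold a very weak majority vote among its own concepts. Boolean circuits can hold such a vote. We ask whether arithmetic circuits can, and show that they cannot, whatever their size. The obstacle is smoothness: read-once formulas require exponentially many queries even if every continuously differentiable function is allowed as a hypothesis. We then determine how much dissent a vote among polynomials in $n$ variables can overrule. The fraction is $1/2$ for continuous hypotheses, $1/(n+1)$ for differentiable ones, $\Theta(3^{-n/3})$ for continuously differentiable ones, and $0$ for infinitely differentiable ones.

## 1 Introduction

In an Equivalence query, a learner proposes a hypothesis and is shown an input on which it is wrong. Angluin [1] introduced approximate fingerprints to prove that automata, grammars, and DNF formulas cannot be learned from such queries alone. Gavaldà [11] proved that her criterion, slightly adjusted, is exact.

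**Theorem 1** [1, 11] *A learner of unlimited computing power can identify an honest representation class with polynomially many Equivalence queries of polynomial size if and only if the class has no approximate fingerprints.*

Gavaldà's learner uses a very weak majority vote: a hypothesis that follows the surviving candidates wherever they are almost unanimous. He also showed that boolean circuits are learnable if P = NP, so their hardness is purely computational. Bshouty, Cleve, Gavaldà, Kannan, and Tamon [7] obtained the vote for circuits unconditionally, as the majority of a few random candidates.

Is the hardness of learning *arithmetic* circuits purely computational too? Here the target is a polynomial, and the teacher reveals its value at the counterexample. Over a finite field a circuit can test equality, so it can vote. Over the rationals the answer changes.

**Theorem 2** *Arithmetic circuits over $\mathbb{Q}$ have approximate fingerprints. Identifying a product of $\lfloor n/2\rfloor$ out of $n$ variables takes $\binom{n}{\lfloor n/2\rfloor}-1$ queries, even if any polynomial over $\mathbb{Q}$ may be used as a hypothesis.*

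The proof is short. Most of the paper is about the question it raises: what must be added to the hypotheses before they can vote? Our first main result is that no smooth operation helps, nor does a limited amount of branching.

Say that $h:\mathbb{R}^n\to\mathbb{R}$ *has $k$ pieces* if there are $k$ continuously differentiable ($C^1$) functions, each defined on an open set, such that at every point one of them is defined and equals $h$. Every $C^1$ function has one piece. A total program with arithmetic operations, divisions, and sign tests has $k$ pieces if it has $k$ computation paths.

**Theorem 3** *Let $b\ge2$, $d,k\ge1$, and $n\ge 2bdk$. There is a class of $b^d$ polynomials of degree $d$ in $n$ variables that cannot be identified with fewer than $(b^d-1)/k$ queries having $k$ pieces each. Each of these polynomials has $dk$ monomials and is computed by a read-once formula over $\{+,\times\}$.*

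For fixed $d$ and $k=1$ the bound is $\Omega(n^d)$. This is optimal, since linear algebra identifies any polynomial of degree $d$ with $\binom{n+d}{d}$ queries. Taking $b=2$ shows that polynomially many queries require $\Omega(n/\log n)$ pieces. We will see that $n+1$ pieces suffice.

The proof also covers *$\sigma$-networks*, that is, circuits made of affine gates and gates computing an activation function $\sigma$.

**Corollary 4** *Let $\sigma$ be any $C^1$ function that is not affine, and let $n\ge4$. There is a class of $2^{\lfloor n/4\rfloor}$ $\sigma$-networks, each with $n$ inputs and fewer than $n$ activation gates, whose identification takes $2^{\lfloor n/4\rfloor}-1$ queries with $\sigma$-networks of any size.*

This includes the sigmoid, tanh, and squared ReLU. In contrast, ReLU networks compute medians and have no approximate fingerprints.

Our second main result locates the transition. An *$\alpha$-vote* for a finite set $T$ of functions is a function $h$ such that $h(a)=v$ whenever fewer than $\alpha|T|$ members of $T$ differ from $v$ at $a$. The *strength* of a set $\mathcal{H}$ of functions on $\mathbb{R}^n$ is the supremum of those $\alpha\geq0$ for which every finite set of real polynomials in $n$ variables has an $\alpha$-vote in $\mathcal{H}$.

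**Theorem 5** *For $n\ge2$, the strength is*

*i) exactly $1/2$ for continuous functions;*

*ii) exactly $1/(n+1)$ for differentiable functions;*

*iii) between $\frac15\cdot3^{-n/3}$ and $3\cdot3^{-n/3}$ for $C^1$ functions;*

*iv) zero for $C^\infty$ functions.*

In particular, every finite class $C$ of polynomials can be identified with $O(n\log|C|)$ differentiable hypotheses. For arithmetic circuits with descriptions of a given length, the number of queries thus jumps from polynomial to exponential when the derivative of the hypothesis is required to be continuous.

We have not found these questions in the literature. The hardness results we know for general arithmetic circuits are computational: Fortnow and Klivans [10] derive circuit lower bounds from efficient learners, and Klivans and Sherstov [16] use cryptographic assumptions. Fingerprint bounds for boolean classes, such as the tight ones for DNF [14], depend on a limit on hypothesis size, while ours do not. Quantitative forms of Theorem 1 appear in [3, 13]. They reduce query complexity to a combinatorial parameter, which must still be found for each class.

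On the analytic side, our $C^1$ arguments build on Glaeser's idea [12] of alternating limits and linear spans of secant directions. Klartag and Zobin [15] studied how many alternations are needed. The closest quantitative result is the theorem of Brudnyi and Shvartsman [6] that extendability with a given modulus of continuity for the gradient is decided by subsets of $3\cdot2^{n-1}$ points. That number is sharp, and it yields strength $\Omega(2^{-n})$ in (iii). Theorem 5 shows that for votes among polynomials the correct base is $3^{1/3}$.

Our lower bounds concern exact identification from adversarial counterexamples alone. Membership queries make read-once formulas and sparse polynomials learnable [8, 4], and suitably symmetric teachers make logarithmically many queries sufficient [5]. In (ii) and (iii) we prove that the votes exist, with no claim about the cost of computing them.

Section 2 fixes the model and the tools we quote. Section 3 defines fingerprints for functions and proves Theorem 2. Section 4 proves Theorem 3 and Corollary 4, and Section 5 proves Theorem 5.

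## 2 Preliminaries

**Functions.** We write $[b]=\{1,\dots,b\}$. An arithmetic circuit has gates $+,-,\times$ and rational constants written in binary. "Differentiable" means Fréchet differentiable at every point.

**Learning.** The target $p$ belongs to a known finite class of functions. A query is a function $h$ from a set $\mathcal{H}$ of hypotheses. The answer is YES if $h=p$, and otherwise a pair $(a,p(a))$ with $p(a)\ne h(a)$. The target is *identified* when it is the only member of the class consistent with the answers. Only queries are counted.

**Semialgebraic sets.** Sets and maps that are first-order definable over the real field, with real parameters, are semialgebraic. Semialgebraic sets are $F_\sigma$, that is, countable unions of closed sets. We use the following standard consequence of $C^1$ cell decomposition [9, Chapters 4 and 7].

*F1:* Let $Z$ be a closed semialgebraic set of dimension at most $j$, and $\varphi$ a semialgebraic map on $Z$. There is a closed semialgebraic $Z'\subseteq Z$ of dimension less than $j$ such that $Z\setminus Z'$ is a $j$-dimensional $C^1$ submanifold, possibly empty, on which $\varphi$ is $C^1$. For $j=0$, $Z'$ is empty.

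**Extension and selection.** Let $E\subseteq\mathbb{R}^n$ be closed and nonempty, $f:E\to\mathbb{R}$, and $L:E\to\mathbb{R}^n$. For distinct $z,z'\in E$ put
$$R(z,z')=\frac{f(z)-f(z')-\langle L(z'),z-z'\rangle}{|z-z'|}.$$

*F2* (Aversa, Laczkovich, and Preiss [2]): Suppose that $R(z,a)\to0$ as $z\to a$, for every $a\in E$. If $L$ is of Baire class one (equivalently, preimages of open sets are $F_\sigma$), then $f$ extends to a differentiable function on $\mathbb{R}^n$.

*F3* (Whitney [18]): Suppose that $R(z,z')\to0$ as $z,z'\to a$, for every $a\in E$. If $L$ is continuous, then $f$ extends to a $C^1$ function on $\mathbb{R}^n$.

*F4* (Michael [17]): For each $a\in E$ let $K(a)\subseteq\mathbb{R}^n$ be nonempty, closed, and convex. Suppose that whenever $z_m\to a$ in $E$ and $g\in K(a)$, there are $g_m\in K(z_m)$ with $g_m\to g$. Then some continuous map $L$ on $E$ has $L(a)\in K(a)$ for all $a$.

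## 3 Approximate Fingerprints for Functions

**Definition 6** i) A *test* is a pair $(a,v)$ of a point and a label. A function $h$ *passes* it if $h(a)=v$, and *fails* it otherwise.

ii) An *$\alpha$-approximate fingerprint* of $h$ for $T$ is a test failed by $h$ and by fewer than $\alpha|T|$ members of $T$. So $h$ has none exactly when it is an $\alpha$-vote.

iii) A representation class of functions *has approximate fingerprints* if there are polynomials $p_1,p_2$ with the following property. For every polynomial $q$ and infinitely many $n$, there is a set $T_n$ of at least two functions such that:

- its members have representations of length at most $p_1(n)$ and are told apart by tests of length at most $p_2(n)$;
- every representation of length at most $q(n)$ has a $1/q(n)$-approximate fingerprint for $T_n$ of length at most $p_2(n)$.

This is the definition in [11], with function values in place of bits. The next lemma is the counting argument behind Theorem 1.

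**Lemma 7** *i) If every $h\in\mathcal{H}$ fails some test that at most $k$ members of $T$ fail, then identifying $T$ takes at least $(|T|-1)/k$ queries.*

*ii) If every subset of $C$ has an $\alpha$-vote in $\mathcal{H}$, then $\lceil\alpha^{-1}\ln|C|\rceil$ queries identify $C$.*

**Proof.** In (i), the teacher answers each query with such a test, discarding at most $k$ candidates. In (ii), the learner asks an $\alpha$-vote for the surviving candidates. Any counterexample discards at least a fraction $\alpha$ of them. ∎

**Proof of Theorem 2.** Let $d=\lfloor n/2\rfloor\geq1$ and let $T_n$ be the set of products of $d$ distinct variables. Given a polynomial $h$ over $\mathbb{Q}$, choose a prime $\pi$ that divides no denominator of its coefficients. Consider the tests

- $(\pi e,0)$, for each $e\in\{0,1\}^n$ with at most $d$ ones;
- $((\pi,\dots,\pi),\pi^d)$.

At most one member of $T_n$ fails any one of them.

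On $\{0,1\}^n$ write $h(\pi e)=\sum_S c_S\prod_{i\in S}e_i$. Only monomials of degree at least $|S|$ contribute to $c_S$, so $c_S$ has $\pi$-adic valuation at least $|S|$. If $h$ passes all tests of the first kind, induction on $|S|$ gives $c_S=0$ for $|S|\le d$. Then $h(\pi,\dots,\pi)=\sum_Sc_S$ has valuation at least $d+1$, and $h$ fails the last test. Lemma 7 gives the number of queries.

If $h$ has a circuit of length $q(n)$, the denominators of its constants have at most $q(n)$ prime factors in all. So one of the first $q(n)+1$ primes will do, and the tests have length $O(n\log q(n))$. For every polynomial $q$ and all large $n$, this is at most $n^2$, and $|T_n|>q(n)$. Thus Definition 6 is met. ∎

## 4 A Lower Bound for Smooth Hypotheses

In this section we prove Theorem 3 and Corollary 4. The targets correspond to the paths of a tree. The tests force the gradient of a hypothesis to behave like a flow that enters at the root, is conserved at each inner node, and leaves through no leaf. This is impossible, but each target violates the conditions at one leaf only.

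**Notation.** Let $\otimes:\mathbb{R}^2\to\mathbb{R}$ be any operation such that

- $r\otimes0=0\otimes r=0$ for all $r$;
- the derivative $\kappa(r)$ of $t\mapsto r\otimes t$ at $t=0$ exists for all $r$, and is nonzero for some $r$ arbitrarily close to $0$.

Multiplication qualifies, with $\kappa(r)=r$.

**Targets.** The variables are $y_{i,c}$ for $1\le i\le d$ and $x_{i,c}$ for $1\le i<d$, where $c\in[b]$. There are fewer than $2bd$ of them. For $w\in[b]^d$ define
$$F_{w,d}=y_{d,w_d},\qquad F_{w,i}=y_{i,w_i}+\bigl(x_{i,w_i}\otimes F_{w,i+1}\bigr),\qquad F_w=F_{w,1}.$$
For multiplication this is a read-once formula, equal to $\sum_{i=1}^d y_{i,w_i}\prod_{j<i}x_{j,w_j}$.

**Tests.** For $0\le i<d$, $u\in[b]^i$, and $\rho\in\mathbb{R}^i$, let $P(u,\rho)$ be the point with $x_{j,u_j}=\rho_j$ for $j\le i$ and all other coordinates zero. For $i=0$ it is the origin. There are three kinds of tests, each with a real parameter $t$.

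*Root:* Start from the origin and set $y_{1,c}=t$ for all $c$. The label is $t$. Every $F_w$ passes.

*Inner node $u\in[b]^i$, $1\le i<d$:* Start from $P(u,\rho)$. Set $y_{i,u_i}=-(\rho_i\otimes t)$, and $y_{i+1,c}=t$ for all $c$. The label is $0$.

At this point $F_{w,i+1}=t$ for every $w$. Hence $F_{w,i}=0$, whether or not $w_i=u_i$, and so $F_w=0$. Every $F_w$ passes.

*Leaf $uc$, with $u\in[b]^{d-1}$:* Start from $P(u,\rho)$ and set $y_{d,c}=t$. The label is $0$.

If $w$ differs from $uc$ in position $i$, then $F_{w,i}=0$ and so $F_w=0$. Only $F_{uc}$ can fail. It does fail some such test, because its derivative in $t$ at $0$ is $\prod_j\kappa(\rho_j)$. In particular, the $b^d$ targets are distinct.

**Lemma 8** *If $h$ is $C^1$ on a neighborhood $U$ of the origin, then $h$ fails one of these tests at a point of $U$.*

**Proof.** Suppose not, and shrink $U$ to a cube with sides $(-r,r)$. We show by downward induction on $i=d-1,\dots,0$ that
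$$\frac{\partial h}{\partial y_{i+1,c}}\bigl(P(u,\rho)\bigr)=0\quad\text{for all }u\in[b]^i,\ \rho\in(-r,r)^i,\ c\in[b].\tag{1}$$
For $i=d-1$, differentiate the leaf tests at $t=0$.

Assume (1) for some $i\ge1$. Differentiating the tests of node $u\in[b]^i$ at $t=0$ gives
$$\kappa(\rho_i)\,\frac{\partial h}{\partial y_{i,u_i}}\bigl(P(u,\rho)\bigr)=\sum_{c}\frac{\partial h}{\partial y_{i+1,c}}\bigl(P(u,\rho)\bigr)=0.$$
Let $\rho_i$ tend to $0$ through values with $\kappa(\rho_i)\ne0$. Then $P(u,\rho)$ tends to $P(u',\rho')$, where the primes denote removal of the last entry. By continuity, $\partial h/\partial y_{i,u_i}$ vanishes there. Since $u_i$ was arbitrary, (1) holds for $i-1$.

For $i=0$, (1) says that every $\partial h/\partial y_{1,c}$ vanishes at the origin. But the root tests say that these derivatives add up to $1$. ∎

**Several pieces.** Take $k$ disjoint blocks of variables, fixing any unused variables to zero, and let
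$$G_w(a_1,\dots,a_k)=F_w(a_1)+\dots+F_w(a_k).$$
These functions are distinct, since $F_w(0)=0$. From any $k$ tests $(a_j,v_j)$ form the *compound test* with point $(a_1,\dots,a_k)$ and label $\sum_jv_j$. At most $k$ of the $G_w$ fail it. Note that $(0,0)$ is a root test, and that every test $(a,v)$ has $|v|\le|a|$.

Suppose that $h$ has $k$ pieces and passes all compound tests. We choose tests $(a_1,v_1),\dots,(a_k,v_k)$ in turn. Write $z_j=(a_1,\dots,a_j,0,\dots,0)$ and $\lambda_j=v_1+\dots+v_j$.

**Invariant.** At least $j$ pieces are defined at $z_j$ and differ from $\lambda_j$ there.

This is trivial for $j=0$. Suppose it holds for some $j<k$. Since $(z_j,\lambda_j)$ is a compound test, some piece $g$ is defined at $z_j$ and equals $\lambda_j$ there. It is not among the $j$ pieces of the invariant. Apply Lemma 8 to
$$a\mapsto g(a_1,\dots,a_j,a,0,\dots,0)-\lambda_j.$$
This function fails tests $(a_{j+1},v_{j+1})$ with $a_{j+1}$, and hence $v_{j+1}$, arbitrarily small. For a small enough choice, the $j$ earlier pieces are still defined at $z_{j+1}$ and differ from $\lambda_{j+1}$. So does $g$, and the invariant is maintained.

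**Conclusion.** For $j=k$, every piece differs from $\lambda_k$ at $z_k$. So $h$ fails a compound test after all. Lemma 7, with $\otimes$ as multiplication, gives Theorem 3. ∎

For Corollary 4, note that $\sigma'$ is not constant, so there is a point $\theta$ with no neighborhood on which it is constant. Put
$$r\otimes t=\sigma(\theta+r+t)-\sigma(\theta+r)-\sigma(\theta+t)+\sigma(\theta).$$
Then $\kappa(r)=\sigma'(\theta+r)-\sigma'(\theta)$, and $\otimes$ qualifies. Each $F_w$ is a $\sigma$-network with $3(d-1)$ activation gates, and every $\sigma$-network is $C^1$. Take $b=2$, $k=1$, and $d=\lfloor n/4\rfloor$. ∎

## 5 On the Strength of Votes

We now prove Theorem 5, beginning with the two extreme cases.

**Continuous hypotheses.** The pointwise $\lceil|T|/2\rceil$-th smallest value of the members of $T$ is continuous and is a $1/2$-vote. The two constants $0$ and $1$ have no $\alpha$-vote for $\alpha>1/2$. This proves (i).

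This median also justifies two remarks in the Introduction. First, it is semialgebraic, so repeated use of F1 splits $\mathbb{R}^n$ into $n+1$ submanifolds on which it is $C^1$. A $C^1$ function on a submanifold extends to an open neighborhood, so the median has $n+1$ pieces.

Second, we can sample as in [7]. By Chernoff and union bounds, the median of $O(\ell)$ suitably chosen members of $T$ has no $1/4$-approximate fingerprint of length at most $\ell$. A sorting network computes it. Hence ReLU networks, and arithmetic circuits with min and max gates, have no approximate fingerprints.

**Infinitely differentiable hypotheses.** Let $T$ consist of the $d+1$ polynomials $\prod_{i\ne j}(x-iy)$, with $i,j\in\{0,\dots,d\}$. All pass the tests $((t,0),t^d)$, and at most one fails each test $((it,t),0)$.

Suppose a $C^\infty$ function passes all these tests, and let $H$ be the degree-$d$ form in its Taylor expansion at the origin. Then $H(i,1)=0$ for $d+1$ values of $i$, so $H=0$. But $H(1,0)=1$. So the strength is at most $1/(d+1)$ for every $d$, which proves (iv).

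**Notation.** For the two existence proofs, fix a nonempty finite set $T$ of polynomials and $0<\alpha\le1/2$. Call $S\subseteq T$ *large* if it omits fewer than $\alpha|T|$ members. Let $E$ be the set of points at which all members of some large set agree. It is closed and semialgebraic, and we may assume it is nonempty.

Two large sets intersect, so the agreed value $f(a)$ is well defined on $E$. Let $S(a)$ be the large set $\{p\in T:p(a)=f(a)\}$. The $\alpha$-votes are exactly the extensions of $f$ to $\mathbb{R}^n$.

**Differentiable hypotheses.** Let $\alpha=1/(n+1)$, so that any $n+1$ large sets intersect.

**Lemma 9** *For every $a\in E$ there is $p\in S(a)$ such that $f(z)-p(z)=o(|z-a|)$ as $z\to a$ in $E$.*

**Proof.** Assume $a$ is not isolated in $E$. Call $(u,S)$ an *approach* if there is a sequence $z_m\to a$ in $E\setminus\{a\}$ with $S(z_m)=S$ and $(z_m-a)/|z_m-a|\to u$. In that case all members of $S$ equal $f(a)$ at $a$, and all have the same derivative at $a$ in direction $u$.

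Choose approaches $(u_1,S_1),\dots,(u_r,S_r)$, with $1\le r\le n$, whose directions span all directions of approach. Let $p\in S_1\cap\dots\cap S_r$.

Suppose that $|f(z_m)-p(z_m)|\ge\varepsilon|z_m-a|>0$ along some sequence $z_m\to a$ in $E$. A subsequence defines an approach $(u,S)$. Take $q\in S\cap S_1\cap\dots\cap S_r$. Then $q-p$ vanishes at $a$, and its derivative there vanishes in each direction $u_i$, hence in direction $u$. As $f(z_m)=q(z_m)$ along the subsequence, this is a contradiction. ∎

Order $T$, and let $L(a)=\nabla p(a)$ for the first $p$ that satisfies Lemma 9 at $a$. The points that select a given $p$ form a semialgebraic set, which is $F_\sigma$, and $L$ is continuous on it. So preimages of open sets under $L$ are $F_\sigma$, and F2 gives a differentiable $\alpha$-vote.

Conversely, let $T=\{0,y_1,\dots,y_n\}$. Label the coordinate axes by $0$ and the points $(t,\dots,t)$ by $t$. At most one member of $T$ fails each of these tests. A differentiable function passing them all would have partial derivatives at the origin that vanish and add up to $1$. This proves (ii).

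**Existence of $C^1$ votes.** Let $\alpha=\frac15\cdot3^{-n/3}$. We gather the linear constraints on the gradient at each point of $E$, and show that some member of $T$ satisfies all the constraints at that point.

Say that $p$ *fits* a vector $(u,s)\in\mathbb{R}^n\times\mathbb{R}$ at $a$ if $\langle\nabla p(a),u\rangle=s$. For a subspace $W\subseteq\mathbb{R}^{n+1}$, let $e_a(W)$ be the fraction of $T$ that fails to fit some vector of $W$ at $a$. By linearity,
$$e_a(W+W')\le e_a(W)+e_a(W').$$

A *secant vector* at $a$ is a limit of quotients
$$\frac{(z-z',\,f(z)-f(z'))}{|z-z'|},$$
as distinct points $z,z'\in E$ tend to $a$. These quotients are bounded near $a$, because $S(z)\cap S(z')$ is nonempty. Along a subsequence $S(z)$ and $S(z')$ are constant, and every member of both fits the limit. So a line spanned by a secant vector has $e_a\le2\alpha$.

We define closed semialgebraic sets $E=Z_n\supseteq Z_{n-1}\supseteq\dots\supseteq Z_{-1}=\emptyset$, with $\dim Z_j\le j$, and a subspace $V(a)\subseteq\mathbb{R}^{n+1}$ for each $a\in E$. Subspaces are identified with their orthogonal projection matrices.

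Suppose $Z_j$ is given and $V$ is defined and semialgebraic on $E\setminus Z_j$. A *limit space* at $a\in Z_j$ is a limit of spaces $V(z_m)$ with $z_m\to a$ in $E\setminus Z_j$. Let $V_j(a)$ be the span of all secant vectors and limit spaces at $a$. This definition is first-order. Apply F1 to the map $a\mapsto(V_j(a),S(a))$ on $Z_j$, coding $S(a)$ by its indicator vector, and let $Z_{j-1}$ be the resulting exceptional set. Put $V=V_j$ on the manifold $M_j=Z_j\setminus Z_{j-1}$.

**Invariants.** The construction has the following two properties.

*I1:* If $z_m\to a$ in $E$, $v_m\in V(z_m)$, and $v_m\to v$, then $v\in V(a)$.

Let $a\in M_j$. Since $Z_{j-1}$ is closed, a subsequence of the $z_m$ lies either in $M_j$ or in $E\setminus Z_j$. In the first case use the continuity of $V$ on $M_j$. In the second, a further subsequence of the $V(z_m)$ converges to a limit space, which contains $v$.

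*I2:* If $a\in M_j$, then $e_a(V(a))\le2\alpha\cdot3^{(\dim V(a)-j+1)/3}$.

We use downward induction on $j$. The space $V(a)$ is a sum of spaces of three kinds.

- Secant lines, which have $e_a\le2\alpha$.
- The tangent space at $a$ to the graph of $f$ over $M_j$. The set $S(\cdot)$ is locally constant on $M_j$, so every member of $S(a)$ equals $f$ on $M_j$ near $a$. Hence this space exists, has dimension $j$, is spanned by secant vectors, and has $e_a\le\alpha$.
- Limit spaces $W=\lim V(z_m)$. Along a subsequence, the $z_m$ lie in a single $M_{j'}$ with $j'>j$, each $V(z_m)$ has dimension $\dim W$, and the set of polynomials fitting $V(z_m)$ at $z_m$ is constant. These polynomials fit $W$ at $a$. By induction, $e_a(W)\le2\alpha\cdot3^{(\dim W-j)/3}$.

Let $D\ge j$ be the largest dimension of a space of the last two kinds. Every space of the three kinds then has $e_a\le2\alpha\cdot3^{(D-j)/3}$. Write $\dim V(a)=D+r$. Starting from a space of dimension $D$, and adding only spaces that raise the dimension, we express $V(a)$ as a sum of at most $r+1$ of them. Every positive integer $N$ satisfies $N\le3^{N/3}$, so
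$$e_a(V(a))\le2\alpha(r+1)\,3^{(D-j)/3}\le2\alpha\cdot3^{(D+r-j+1)/3}.$$
This proves I2.

**Extension.** Let
$$K(a)=\{g\in\mathbb{R}^n:(g,-1)\perp V(a)\}.$$
By I2 and $\dim V(a)\le n+1$, we have $e_a(V(a))\le\frac25\cdot3^{2/3}<1$. So $K(a)$ contains the gradient of some member of $T$, and is a nonempty affine subspace.

To check the condition of F4, let $z_m\to a$ in $E$ and $g\in K(a)$. Let $v_m$ be the projection of $(g,-1)$ onto $V(z_m)$. By I1, any limit point $v$ of this bounded sequence lies in $V(a)$, and so $|v|^2=\langle v,(g,-1)\rangle=0$. Thus $v_m\to0$. For large $m$, rescaling $(g,-1)-v_m$ to have last coordinate $-1$ gives $g_m\in K(z_m)$ with $g_m\to g$.

So there is a continuous $L$ with $L(a)\in K(a)$ on $E$. Any limit point of $R(z,z')$ as $z,z'\to a$ equals $s-\langle L(a),u\rangle$ for a secant vector $(u,s)\in V(a)$, and is therefore zero. By F3, $f$ has a $C^1$ extension. This is the required vote.

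**Optimality of the base.** We adapt the tree of Section 4 so that three-way branching costs only three variables per level. For $n\le3$ the upper bound in (iii) follows from (i), so let $d=\lfloor(n-1)/3\rfloor\ge1$. We use the $3d+1$ variables
$$x_0,\dots,x_{d-1},\qquad y_0,\qquad y_{i,1},\,y_{i,2}\quad(1\le i\le d).$$
For $u\in[3]^i$ with $0\le i<d$, let
$$Q_u=\prod_v\Bigl(x_0-\sum_{j=1}^{d-1}v_jx_j\Bigr),$$
where $v$ ranges over the words in $[3]^{d-1}$ that do not extend $u$. For the empty word, $Q_u=1$. The targets are
$$p_w=y_0+\sum_{i=1}^dQ_{w_1\cdots w_{i-1}}\,y_{i,w_i}\qquad(w\in[3]^d),$$
where $y_{i,3}$ stands for $0$.

Redefine $P(u,\rho)$ as the point with $x_j=\rho_j$ for $1\le j\le i$, $x_0=\sum_{j\le i}u_j\rho_j$, and all other coordinates zero. Call $\rho$ *generic* if no nontrivial combination of its entries with coefficients in $\{0,\pm1,\pm2\}$ vanishes. For generic $\rho$, the factor indexed by $v$ vanishes at $P(u,\rho)$ exactly when $v$ extends $u$. Hence, for $|u'|\le|u|$,
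$$Q_{u'}\bigl(P(u,\rho)\bigr)\ne0\iff u'\text{ is a prefix of }u.\tag{2}$$

Attach a rational vector field $\xi_u$ to each word of length at most $d$. For the empty word it is the unit vector of $y_0$. For $|u|=i<d$, put
$$\xi_{uc}=\frac{\text{unit vector of }y_{i+1,c}}{Q_u}\quad(c=1,2),\qquad\xi_{u3}=\xi_u-\xi_{u1}-\xi_{u2}.$$
By (2), each $\xi_{uc}$ is continuous near $P(v,\rho)$ whenever $v$ equals or extends $u$ and $\rho$ is generic.

Let $P=P(v,\rho)$, with $|v|=d-1$ and $\rho$ generic. For each prefix $u$ of $v$, the derivative of $p_w$ along $\xi_{uc}$ at $P$ is $1$ if $w$ extends $uc$, and $0$ otherwise. For $c=1,2$ this follows from (2). For $c=3$ it follows by subtraction and induction on $|u|$, starting from $\partial p_w/\partial y_0=1$.

The targets are linear forms in the $y$ variables. So at $P+t\,\xi_{vc}(P)$ the target $p_{vc}$ equals $t$ and all others vanish. In particular, the $3^d$ targets are distinct. Give these points the label $0$. Also give the label $t$ to the point with $y_0=t$ and all other coordinates zero; every target passes this test.

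Suppose a $C^1$ function $h$ passes all these tests. We claim that $\langle\nabla h,\xi_{uc}\rangle=0$ at $P(u,\rho)$ for all $u$ of length less than $d$, all $c\in[3]$, and all generic $\rho$. For $|u|=d-1$, differentiate the tests with label $0$. If the claim holds for $u$, summing over $c$ gives
$$\langle\nabla h,\xi_u\rangle=0\quad\text{at }P(u,\rho).\tag{3}$$
A generic tuple stays generic when a sufficiently small nonzero entry is appended. So we may let the last entry of $\rho$ tend to $0$ in (3), and by continuity the claim holds one level up.

For the empty word, (3) says that $\partial h/\partial y_0$ vanishes at the origin, whereas the tests make it $1$. So every $C^1$ function fails a test that at most one target fails. The strength is therefore at most $3^{-d}\le3\cdot3^{-n/3}$. This completes the proof of (iii), and of Theorem 5. ∎
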